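# Asymptotic normality in semiparametric dispersion estimation: a short proof by one-sided chaining

Claude

*Autonomous unpublished manuscript*

**Abstract**

Van Keilegom and Wang (2008) derived a Bahadur representation and a normal limit for an estimator of the finite-dimensional parameter of a semiparametric dispersion function, in both mean and median regression. Their argument passes twice through a general theory of non-smooth estimating equations, which itself rests on the bracketing central limit theorem.

We give one direct proof for both regressions, quoting no result on empirical processes or estimating equations. Its main tool is chaining along decreasing upper envelopes, which needs no truncation. The printed theorems have to be amended. We correct a sign and replace $O_P(n^{-1/2})$ by $o_P(n^{-1/2})$ in one assumption. Besides routine conditions (an interior parameter, finite moments, bounded densities), we state three conditions that the original proof uses tacitly: identification for the preliminary estimator, Hölder continuity in the parameter and, for the median, smoothness of the error distribution. Examples show that neither correction, and none of these three conditions, can be omitted. Some of the original rate and kernel assumptions are removed.

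**Key words:** Bahadur representation; Bracketing; Chaining; Dispersion function; Median regression; Semiparametric regression.

## 1 Introduction

The spread of a response often changes with the covariates, and it must then be estimated in order to weight the observations or to predict new ones. A flexible description is the location-dispersion model

$$Y=m_0(X)+\sigma(X,\beta_0,g_0)\,\varepsilon, \tag{1.1}$$

in which $\beta_0$ is a vector and $g_0$ an unknown function. Particular semiparametric variance models are studied by Müller and Zhao (1995) and by Lian, Liang and Carroll (2015). Van Keilegom and Wang (2008), henceforth VW, leave the structure of $\sigma$ general and let $m_0$ be a conditional mean or median. Their main results, Theorems 3.1 and 3.3, say that a weighted backfitting estimator $\hat\beta$ is asymptotically linear and normal. All our comments refer to that discussion paper; we have not checked them against the journal version of 2010.

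VW's proof is demanding in three ways. First, it verifies the hypotheses of three theorems of Chen, Linton and Van Keilegom (2003), henceforth CLV, and for this it differentiates the criterion with respect to four nuisance functions. Second, it needs a rate for the estimated weights, so the whole argument must first be run for the unweighted estimator. Third, its probabilistic core is the theorem of Ossiander (1987), whose usual proof combines chaining with a different truncation at each scale; see Bass (1985) and Pollard (2002).

Two observations remove these steps.

The first is that a function can be approached from above by *decreasing* envelopes. Every link of the resulting chain is nonpositive, and a sum of independent nonpositive variables has a Gaussian upper tail under second moments alone. Nothing needs to be truncated, and one short lemma covers both squared residuals and indicators.

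The second is that the criterion is a function of $X$, which we call the instrument, times a residual whose conditional mean vanishes at the truth. The weights and the derivative of the estimator of $g_0$ occur only in the instrument. Applied twice, the lemma replaces the estimated instrument by its limit. The instrument is therefore never differentiated and needs no rate of convergence.

Several ingredients are borrowed. Bracketing goes back to Dudley (1978), and the one-sided exponential bound can be found in Maurer (2003). The conclusion of our lemma is a known consequence of bracketing theory, under a continuity condition used by Andrews (1994) and CLV. We have not seen its proof by decreasing envelopes elsewhere. The separation of an empirical process term from a drift is standard (Van der Vaart and Wellner, 2007), as are the irrelevance of estimating an instrument (Newey, 1990) and the averaging of kernel terms (Newey and McFadden, 1994). Our last step follows Pakes and Pollard (1989).

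VW's theorems are not true exactly as printed. We prove them, for the same estimator and with the same limiting covariance, after correcting a sign and a remainder term and adding regularity conditions that their proof leaves implicit.

Section 2 defines the estimator. Section 3 gives the assumptions, lists the changes and states the theorems. Section 4 contains the counterexamples, and Section 5 some closing comments. The complete proof is in the Appendix and does not depend on Section 4.

## 2 Estimation of the dispersion function

### 2.1 The model

We observe i.i.d. copies $(X_i,Y_i)$, $i\le n$, of $(X,Y)$, where $X$ has compact support $R_X\subset\mathbb R^d$. The parameter $\beta$ ranges over a compact set $B\subset\mathbb R^\ell$. The dispersion at $\beta$ is $\sigma(x,\beta,g_{0\beta}(u(x,\beta)))$, where $\sigma(x,\beta,z)$ and the scalar index $u(x,\beta)$ are known, and $g_{0\beta_0}=g_0$. Write $\sigma_0(x)$ for the true dispersion, $U_0=u(X,\beta_0)$ and $R_U=u(R_X\times B)$.

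An index $s$ distinguishes the two cases:

| Case | Constraints | $v$ | $\rho(t,S)$ |
|---|---|---|---|
| Mean, $s=1$ | $E(\varepsilon\mid X)=0$, $E(\varepsilon^2\mid X)=1$ | $\sigma^2$ | $t^2-S$ |
| Median, $s=2$ | $\operatorname{med}(\varepsilon\mid X)=0$, $\operatorname{med}(\lvert\varepsilon\rvert\mid X)=1$ | $\sigma$ | $2I\{\lvert t\rvert\ge S\}-1$ |

In both cases put $z_\beta(x)=g_{0\beta}(u(x,\beta))$, $v_\beta(x)=v(x,\beta,z_\beta(x))$ and

$$D_\beta(x)=(\partial_\beta v)(x,\beta,z_\beta(x))+(\partial_z v)(x,\beta,z_\beta(x))\;g_{0\beta}'(u(x,\beta))\,\partial_\beta u(x,\beta).$$

This is the backfitting derivative, which ignores the subscript $\beta$ of $g_{0\beta}$. At the true parameter we write

$$v_0=v_{\beta_0},\quad w_0=v_0^{-2/s},\quad A_0=w_0D_{\beta_0},\quad \dot v=\frac{d v_\beta}{d\beta}\Big|_{\beta_0},\quad v_z(x)=(\partial_zv)(x,\beta_0,z_{\beta_0}(x)).$$

### 2.2 The estimator

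Let $\hat m$ and $\hat g_\beta$ estimate $m_0$ and $g_{0\beta}$, with $\hat g_\beta$ differentiable in $u$, and let $\hat g_0=\hat g_{\beta_0}$. Substituting $\hat g_\beta$ for $g_{0\beta}$ defines $\hat z_\beta$, $\hat v_\beta$ and $\hat D_\beta$.

We write $P_n$ for the sample average and $P$ for integration over $(X,Y)$ with all estimators held fixed. The argument $X$ is usually suppressed. Set

$$H_n(\beta,w)=P_n\big[w\hat D_\beta\,\rho(Y-\hat m,\hat v_\beta)\big],\qquad H(\beta,w)=P\big[wD_\beta\,\rho(Y-m_0,v_\beta)\big].$$

The preliminary estimator $\hat\beta^*$ minimizes $\|H_n(\cdot,1)\|$ over $B$ and gives the weight $\hat w=\hat v_{\hat\beta^*}^{-2/s}$. The final estimator $\hat\beta$ minimizes $\|H_n(\cdot,\hat w)\|$. Both minima need only be attained up to $o_P(n^{-1/2})$. This includes the exact roots that VW use in the mean case.

## 3 Asymptotic results

### 3.1 Notations and assumptions

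Let $h_0=A_0\,\rho(Y-m_0,v_0)$. The conditional distribution function and density of $Y$ are $F(y|x)$ and $f(y|x)$, and the conditional density of $\varepsilon$ is $f_\varepsilon(\cdot|x)$. Let $N(\lambda,\mathcal H)$ be the covering number of a class $\mathcal H$ in the supremum norm. The entropy condition is

$$\int_0^\infty\sqrt{\log N(\lambda^s,\mathcal H)}\,d\lambda<\infty. \tag{3.1}$$

Below, $\delta_n$ is an arbitrary positive null sequence and $a_n,b_n\to0$ are bandwidths. The kernels $K_1,K_2$ are continuous, compactly supported and integrate to one. The labels A, B and C match those of VW.

**Assumptions on $\hat g$**

**(A1)** $\sup_{\beta,x}|(\hat g_\beta-g_{0\beta})(u(x,\beta))|=o_P(1)$, and likewise for $\hat g'_\beta-g'_{0\beta}$. Also $\sup_x|(\hat g_0-g_0)(u(x,\beta_0))|=o_P(n^{-1/4})$.

**(A2)** There are uniformly bounded classes $\mathcal G,\mathcal K$ of functions on $R_U$ that satisfy (3.1) and such that, with probability tending to one, $\hat g_\beta\in\mathcal G$ and $\hat g'_\beta\in\mathcal K$ for all $\|\beta-\beta_0\|\le\delta_n$.

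**(A3)** For some $\eta$ with $E[\eta(X,Y)|X]=0$, uniformly in $u\in u(R_X,\beta_0)$,

$$(\hat g_0-g_0)(u)=\frac1{na_n}\sum_{i=1}^nK_1\Big(\frac{u-U_{0i}}{a_n}\Big)\eta(X_i,Y_i)+o_P(n^{-1/2}).$$

**(A4)** Uniformly in $x$ and in $\|\beta-\beta_0\|\le\delta_n$,

$$\{(\hat g_\beta-g_{0\beta})-(\hat g_0-g_0)\}(u(x,\beta))=o_P(1)\|\beta-\beta_0\|+o_P(n^{-1/2}).$$

**Assumptions on $\hat m$**

**(B1)** $\|\hat m-m_0\|_\infty=o_P(n^{-1/4})$.

**(B2)** With probability tending to one, $\hat m$ lies in a class $\mathcal M$ that satisfies (3.1).

**(B3)** For some $\zeta_{1j},\zeta_2$ with $E[\zeta_{1j}(X_j,Y)|X_j]=0$ and $E\zeta_2(X,Y)=0$, uniformly in $x$,

$$(\hat m-m_0)(x)=\sum_{j=1}^d\frac1{nb_n}\sum_{i=1}^nK_2\Big(\frac{x_j-X_{ji}}{b_n}\Big)\zeta_{1j}(X_{ji},Y_i)+P_n\zeta_2+o_P(n^{-1/2}).$$

Here $j$ indexes the coordinates of $X$.

**Assumptions on the model**

**(C1)** $\inf_{\|\beta-\beta_0\|>\delta}\|H(\beta,w_0)\|>0$ for every $\delta>0$.

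**(C2)** The matrix $\Lambda$ of the relevant theorem is invertible.

**(C3)** $\sigma$ is positive and twice continuously differentiable near $\{(x,\beta,z_\beta(x)):x\in R_X,\beta\in B\}$. If $s=2$, then $f(y|x)$ is bounded.

**(C4)** The maps $(x,\beta)\mapsto u(x,\beta)$ and $(u,\beta)\mapsto g_{0\beta}(u)$ are continuously differentiable.

**Assumptions left implicit by VW**

**(D1)** $\beta_0$ is interior to $B$, $E\eta^2<\infty$, and $U_0$ has a bounded density. If $s=1$, then $E\varepsilon^4<\infty$. If $s=2$, then $\zeta_{1j}$ and $\zeta_2$ are square integrable, and $X_j$ has a bounded density whenever $\zeta_{1j}\not\equiv0$.

**(D2)** Condition (C1) also holds with $1$ in place of $w_0$.

**(D3)** The map $\beta\mapsto k(u(x,\beta))\,\partial_\beta u(x,\beta)$ is Hölder continuous of some positive order, uniformly in $x\in R_X$ and $k\in\mathcal K$.

**(D4)** At $y=m_0(x)\pm\sigma_0(x)$ we have $|F(y+t|x)-F(y|x)-tf(y|x)|\le Ct^2$ for all $x$ and $t$.

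**Remark 3.1.** With one exception, the A, B and C conditions are those of VW or weaker. We have dropped the $n^{-1/4}$ rate for $\hat g'$, the order and symmetry of the kernels, the bandwidth rates, and the continuity requirement in (C2). The exception is (A4), whose last term VW print as $O_P(n^{-1/2})$. Their verification of (A4) for a concrete estimator produces no such term at all.

**Remark 3.2.** The D conditions enter VW's proof as follows.

- The interior point and the moments in (D1) are needed to apply CLV and the central limit theorem. Bounded densities replace the smoothness behind VW's final Taylor expansion.
- (D2) is used when they repeat their proof with unit weights.
- (D3) is a weak form of the Lipschitz continuity of the criterion to which they appeal. It is void in their partially linear example. It holds in their single-index example, where $\mathcal K$ is a Hölder ball.
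- (D4) supplies the quadratic remainder required by condition (2.3) of CLV. It holds if $f(\cdot|x)$ is uniformly Lipschitz.

### 3.2 Zero mean errors

**Theorem 3.1** (VW's Theorem 3.1, amended). *Let $s=1$, and assume (A1)–(A4), (B1)–(B2), (C1)–(C4) and (D1)–(D3). Put*

$$\Lambda=-E[A_0\dot v^T],\qquad \xi=-E[A_0v_z\mid U_0]\,f_{U_0}(U_0)\,\eta(X,Y).$$

*Then, with $V=\operatorname{Var}(h_0+\xi)$ and $\Omega=\Lambda^{-1}V(\Lambda^{-1})^T$,*

$$\hat\beta-\beta_0=-\Lambda^{-1}P_n(h_0+\xi)+o_P(n^{-1/2}),\qquad n^{1/2}(\hat\beta-\beta_0)\xrightarrow{d}N(0,\Omega). \tag{3.2}$$

### 3.3 Zero median errors

Define

$$c_v(x)=-\frac{2\{f_\varepsilon(1|x)+f_\varepsilon(-1|x)\}}{\sigma_0(x)},\qquad c_m(x)=-\frac{2\{f_\varepsilon(1|x)-f_\varepsilon(-1|x)\}}{\sigma_0(x)}.$$

**Theorem 3.2** (VW's Theorem 3.3, amended). *Let $s=2$, and assume (A1)–(A4), (B1)–(B3), (C1)–(C4) and (D1)–(D4). Then (3.2) holds with $\Lambda=E[A_0c_v\dot v^T]$ and*

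$$\xi=E[A_0c_vv_z\mid U_0]\,f_{U_0}(U_0)\,\eta+\sum_{j=1}^dE[A_0c_m\mid X_j]\,f_{X_j}(X_j)\,\zeta_{1j}+E[A_0c_m]\,\zeta_2 .$$

**Remark 3.3.** In both theorems $\Lambda$, $\xi$ and $\Omega$ are those of VW. They print the representation with $+\Lambda^{-1}$, a slip that does not affect $\Omega$.

## 4 Examples

Each example satisfies all the conditions printed by VW, and all of ours except the one under discussion. Throughout, $X$ is uniform on $[0,2\pi]$ and independent of $\varepsilon$, $B=[-\frac12,\frac12]$, $\beta_0=0$, $m_0=0$ and $\eta=0$. Unless stated otherwise, $s=1$, $\varepsilon$ is standard normal, $u=x$, $v=\beta+z$, $\hat g_\beta=g_{0\beta}\equiv1$ and $\hat m=0$.

### 4.1 The sign and condition (A4)

With these defaults $\Lambda=-1$, $\Omega=2$ and $\hat\beta=P_n(Y^2-1)=P_nh_0$ with probability tending to one. This fixes the sign in (3.2).

Now take $\hat g_\beta\equiv1+n^{-1/2}\tanh(n^{1/2}\beta)$, which satisfies (A4) with remainder $O(n^{-1/2})$. Then $t=n^{1/2}\hat\beta$ solves $t+\tanh t=n^{1/2}P_n(Y^2-1)$. Its limit law has variance strictly less than $\Omega$.

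### 4.2 Condition (D2)

Take $v=z\{1+\beta\cos(x-\kappa\beta)\}$ and $\hat g_\beta=g_{0\beta}=(2+\cos2x)^{1/2}$. Then $H(\beta,w)=-\frac12\frac{d}{d\beta}E[w(v_\beta-v_0)^2]$. The expectation equals $\beta^2/2$ for $w=w_0$ and $\beta^2(1+\frac14\cos2\kappa\beta)$ for $w=1$. Thus (C1) holds, but for large $\kappa$ the function $H(\cdot,1)$ changes sign at some $b\in(0,\frac12)$.

We may therefore choose roots $\hat\beta^*$ tending to $b$. Then $\hat w/w_0$ tends to the nonconstant function $p(x)=\{1+b\cos(x-\kappa b)\}^{-2}$. If $\hat\beta$ is consistent, Taylor expansion of this smooth parametric equation gives the asymptotic variance $2E[p^2\cos^2X]/(E[p\cos^2X])^2$. By the Cauchy–Schwarz inequality, this exceeds $\Omega=2/E\cos^2X$.

### 4.3 Condition (D3)

Take $u=(1+\beta)x$ and $\hat g_\beta(u)=1+n^{-1/3}\kappa_n^{-1}\sin(\kappa_nu)$ with $\kappa_n\ge n$. As $n$ varies, these functions and their derivatives form classes with covering numbers $O(\lambda^{-3})$. Uniformly for $\beta\in I_n=[n^{-2/5},2n^{-2/5}]$,

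$$n^{1/3}H_n(\beta,\hat w)=P_n\big[(Y^2-1)X\cos\{\kappa_n(1+\beta)X\}\big]+o_P(1).$$

The $X_i$ are almost surely rationally independent, so the line $t\mapsto(tX_i)_{i\le n}$ is equidistributed modulo $2\pi$ (Kronecker–Weyl). Let $\kappa_n$ grow fast enough. Then, with probability tending to one, the vector of the $n$ cosines comes coordinatewise within $\frac12$ of every sign vector as $\beta$ crosses $I_n$. Hence $H_n$ takes both signs on $I_n$ and has a root there. That root is an admissible $\hat\beta$, and it is not $n^{1/2}$-consistent.

### 4.4 Condition (D4)

Let $s=2$. Let $\varepsilon$ be symmetric, with a bounded continuous density, and with $\Pr(\varepsilon\le1+t)=\frac34+t+|t|^{5/4}$ for small $|t|$. With $K_2$ a smooth symmetric density and $b_n=n^{-2/7}$, put

$$\hat m(x)=\frac1{nb_n}\sum_iK_2\Big(\frac{x-X_i}{b_n}\Big)\operatorname{sign}(Y_i).$$

Bernstein's inequality on a grid gives $\|\hat m^{(j)}\|_\infty=O_P(b_n^{-j}n^{-5/14}\sqrt{\log n})$ for $j\le2$. By interpolation, $\hat m$ lies in the unit ball of $C^{6/5}$ with probability tending to one. This ball has $\log N(\lambda)=O(\lambda^{-5/6})$ (Van der Vaart and Wellner, 1996, Theorem 2.7.1), so (B1)–(B3) hold.

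A mean and variance computation shows that $n^{5/7}P\hat m^2$ tends in probability to a positive constant. Therefore $n^{1/2}P|\hat m|^{5/4}\ge n^{1/2}P\hat m^2/\|\hat m\|_\infty^{3/4}\to\infty$ in probability. For small $\mu$ and $\beta$,

$$E\rho(Y-\mu,1+\beta)=-4\beta-2|\mu+\beta|^{5/4}-2|\mu-\beta|^{5/4}\le-4\beta-4|\mu|^{5/4}.$$

If $\hat\beta=O_P(n^{-1/2})$, then (A.5) below, which does not use (D4), gives $n^{1/2}H_n(\hat\beta,\hat w)\to-\infty$. But $H_n(\cdot,\hat w)$ moves by jumps of size $2\hat w/n$ and changes sign with probability tending to one. Its minimal modulus is thus $O_P(1/n)$, a contradiction.

## 5 Discussion

The proof uses only two properties of $\rho$: the oscillation bound (A.4) and the conditional expansion (A.7). Other criteria can be treated by checking these two.

Consider for instance the least absolute deviation variant in VW's Remark 3.5, where $v=\sigma$, $\rho(t,S)=|t|-S$, $\operatorname{med}(\varepsilon|X)=0$ and $E(|\varepsilon|\mid X)=1$. If $E\varepsilon^2<\infty$ and $f$ is bounded, then (A.4) holds with $s=1$, and (A.7) holds with $c_v=-1$ and $c_m=0$. The proof of Theorem 3.1 therefore applies under its remaining assumptions.

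We have dealt only with $\hat\beta$. VW go on to deduce pointwise limits for the fitted dispersion from these theorems and (A3), and we have nothing to add to that deduction.

## Appendix: Proofs

Write $\mathbb G_n=n^{1/2}(P_n-P)$, and let $\|\cdot\|_2$ be the norm of $L^2(P)$. Constants $C$ do not depend on $n$. Where measurability is in doubt, probabilities are outer probabilities and suprema stand for their least measurable majorants.

**Lemma A.1.** *Let $\Theta$ be a class of functions satisfying (3.1), and let $\theta_0\in\Theta$. Suppose that the real functions $\varphi_\theta\in L^2(P)$ satisfy*

$$\Big\|\sup_{\theta'\in\Theta:\,\|\theta'-\theta\|_\infty\le r}|\varphi_{\theta'}-\varphi_\theta|\Big\|_2\le Lr^{1/s}\qquad(\theta\in\Theta,\ r>0). \tag{A.1}$$

*Then, for all $n$ and all $\delta>0$, with $C$ an absolute constant,*

$$E\sup_{\|\theta-\theta_0\|_\infty\le\delta}|\mathbb G_n(\varphi_\theta-\varphi_{\theta_0})|\le CL\int_0^{\delta^{1/s}}\sqrt{\log N(\lambda^s,\Theta)}\,d\lambda. \tag{A.2}$$

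*Consequently, if $\hat\theta\in\Theta$ with probability tending to one and $\|\hat\theta-\theta_0\|_\infty=o_P(1)$, then $\mathbb G_n(\varphi_{\hat\theta}-\varphi_{\theta_0})=o_P(1)$. Here $\varphi_\theta$ may depend on $n$, provided that $L$ does not.*

**Proof.** Let $\Delta\ge0$ be square integrable. Since $e^{-y}\le1-y+y^2/2$ for $y\ge0$, independence gives $E\exp(-t\,\mathbb G_n\Delta)\le\exp(t^2\|\Delta\|_2^2/2)$ for all $t>0$. For $N$ such functions, each of norm at most $a$, Jensen's inequality yields

$$E\max_\Delta\mathbb G_n(-\Delta)\le\inf_{t>0}\Big(\frac{\log N}t+\frac{ta^2}2\Big)=a\sqrt{2\log N}. \tag{A.3}$$

Let $T$ be the ball in (A.2), $r_j=2^{-j}\delta$ and $T_0=\{\theta_0\}$. For $j\ge1$, choose an $r_j$-net $T_j\subset T$ of $T$ with at most $N(r_{j+1},\Theta)$ points. Give each $\theta\in T_j$ a parent $\pi\theta\in T_{j-1}$ within distance $r_{j-1}$. Define envelopes and links by

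$$M_{j,\theta}=\sup\{\varphi_{\theta'}:\theta'\in T,\ \|\theta'-\theta\|_\infty\le2r_j\},\qquad \Delta_{j,\theta}=M_{j-1,\pi\theta}-M_{j,\theta}.$$

The ball defining $M_{j,\theta}$ lies inside the ball of its parent, which in turn lies within distance $6r_j$ of $\theta$. Hence

$$0\le\Delta_{j,\theta}\le M_{j-1,\pi\theta}-\varphi_\theta,\qquad \|\Delta_{j,\theta}\|_2\le L(6r_j)^{1/s}.$$

Fix $J$. Any $\theta\in T$ is within $r_J$ of some $\theta_J\in T_J$. The difference $M_{J,\theta_J}-\varphi_\theta$ is nonnegative and has mean at most $L(3r_J)^{1/s}$. Thus $\mathbb G_n\varphi_\theta\le\mathbb G_nM_{J,\theta_J}+n^{1/2}L(3r_J)^{1/s}$. Following the parents back to $\theta_0$, we obtain

$$\sup_T\mathbb G_n\varphi_\theta\le\mathbb G_nM_{0,\theta_0}+\sum_{j=1}^J\max_{\theta\in T_j}\mathbb G_n(-\Delta_{j,\theta})+n^{1/2}L(3r_J)^{1/s}.$$

Subtract $\mathbb G_n\varphi_{\theta_0}$, take expectations, apply (A.3) and let $J\to\infty$:

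$$E\sup_T\mathbb G_n(\varphi_\theta-\varphi_{\theta_0})\le L\sum_{j\ge1}(6r_j)^{1/s}\sqrt{2\log N(r_{j+1},\Theta)}.$$

By monotonicity of $N$, the sum is at most a constant times the integral in (A.2). The same bound holds for the functions $-\varphi_\theta$. Both suprema are nonnegative, so adding them proves (A.2). The last assertion follows from Markov's inequality on letting $\delta\downarrow0$. ∎

**Proof of Theorems 3.1 and 3.2.** For $s=1$ put $c_v=-1$ and $c_m=0$. The formulas of Theorem 3.2 then reduce to those of Theorem 3.1, and we treat both cases together.

The set in (C3) has a compact neighbourhood $\mathcal N$ on which $v$, $v^{-2/s}$ and the first derivatives of $v$ are bounded and Lipschitz. By (A1), all points $(x,\beta,\hat z_\beta(x))$ lie in $\mathcal N$ with probability tending to one.

For a triple $\theta=(A,m,S)$ of functions of $x$, let

$$\psi_\theta=A\,\rho(Y-m,S),\qquad \omega_{\theta,r}=\sup_{\|\theta'-\theta\|_\infty\le r}\|\psi_{\theta'}-\psi_\theta\|.$$

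With $\theta_0=(A_0,m_0,v_0)$ we have $\psi_{\theta_0}=h_0$. Let $\theta$ stay within a bounded distance of $\theta_0$, and let $r\le2$. If $s=1$, then $\omega_{\theta,r}\le Cr(1+\varepsilon^2)$. If $s=2$, then $\omega_{\theta,r}\le r+C\,I\{\,\big||Y-m|-S\big|\le2r\}$, and this event has probability at most $8r\sup f$. In both cases

$$\|\omega_{\theta,r}\|_2\le Cr^{1/s}. \tag{A.4}$$

*Step 1: consistency.* Let $w$ be a fixed bounded weight, and suppose $\|\tilde w-w\|_\infty=o_P(1)$. The triples $\theta(\beta)=(wD_\beta,m_0,v_\beta)$ depend continuously on $\beta\in B$ in the supremum norm. By (A1) and (B1), they differ from $(\tilde w\hat D_\beta,\hat m,\hat v_\beta)$ by $o_P(1)$, uniformly in $\beta$.

Fix $r\in(0,2]$ and a finite $r/2$-net of the $\theta(\beta)$. With probability tending to one,

$$\sup_\beta\|H_n(\beta,\tilde w)-H(\beta,w)\|\le\max_{\theta\text{ in the net}}\big\{\|(P_n-P)\psi_\theta\|+(P_n+P)\omega_{\theta,r}\big\}.$$

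By (A.4) and the law of large numbers, the right side is at most $Cr^{1/s}+o_P(1)$. Since $r$ is arbitrary, the left side is $o_P(1)$. As $H(\beta_0,w)=0$, it follows that $H(\cdot,w)$ is $o_P(1)$ at any approximate minimizer of $\|H_n(\cdot,\tilde w)\|$.

Taking $\tilde w=w=1$ and using (D2) shows that $\hat\beta^*$ is consistent, so $\|\hat w-w_0\|_\infty=o_P(1)$. Taking $(\tilde w,w)=(\hat w,w_0)$ and using (C1) shows that $\hat\beta$ is consistent.

In Steps 2–4, $\beta_n$ is any random sequence in $B$ that tends to $\beta_0$ in probability. We put

$$\tau_n=n^{-1/2}+\|\beta_n-\beta_0\|,\qquad \hat A=\hat w\hat D_{\beta_n},\qquad \hat\theta=(\hat A,\hat m,\hat v_{\beta_n}),$$

so that $\|\hat\theta-\theta_0\|_\infty=o_P(1)$.

*Step 2: the empirical process term.* Let $B_0\subset B$ be a ball centred at $\beta_0$. On $\mathcal N$, the pair $(\hat A(x),\hat v_{\beta_n}(x))$ is a Lipschitz function, uniformly in $x$, of

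$$\beta^*,\quad\beta,\quad g^*(u(x,\beta^*)),\quad g(u(x,\beta)),\quad g'(u(x,\beta))\,\partial_\beta u(x,\beta),$$

evaluated at $(\beta^*,\beta,g^*,g)=(\hat\beta^*,\beta_n,\hat g_{\hat\beta^*},\hat g_{\beta_n})$.

Let $\beta^*,\beta$ range over $B_0$, let $g^*,g$ range over the members of $\mathcal G$ with derivative in $\mathcal K$, and let $m$ range over $\mathcal M$. Keep those resulting triples whose arguments stay in $\mathcal N$ and that lie within distance 1 of $\theta_0$. Together with $\theta_0$ they form a class $\Theta$. By (A2) and (B2), $\hat\theta\in\Theta$ with probability tending to one.

The displayed quantities are uniformly Hölder in $(\beta^*,\beta)$, by (D3) and the boundedness of $\mathcal K$. Covering each ingredient separately gives, for $\lambda\le1$,

$$\log N(C\lambda,\Theta)\le2\log N(\lambda,\mathcal G)+\log N(\lambda,\mathcal K)+\log N(\lambda,\mathcal M)+C\log(2/\lambda).$$

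So $\Theta$ satisfies (3.1). Its diameter is at most 2, so (A.4) implies (A.1) for each coordinate of $\psi_\theta$. Since $Ph_0=0$, Lemma A.1 gives

$$H_n(\beta_n,\hat w)=P_n\psi_{\hat\theta}=P_nh_0+P\psi_{\hat\theta}+o_P(n^{-1/2}). \tag{A.5}$$

*Step 3: the drift.* All remainders in this step are uniform in $x$. Put $\gamma(x)=(\hat g_0-g_0)(u(x,\beta_0))$. The gradient of $\beta\mapsto(\hat g_0-g_0)(u(x,\beta))$ is $o_P(1)$ at $\beta_0$ by (A1). By (D3) and (C4), it is then $o_P(1)$ on the whole segment from $\beta_0$ to $\beta_n$. Hence (A4) gives $\hat z_{\beta_n}-z_{\beta_n}=\gamma+o_P(\tau_n)$. Since $\|\gamma\|_\infty^2=o_P(n^{-1/2})$, Taylor's formula yields

$$\hat v_{\beta_n}-v_0=\dot v^T(\beta_n-\beta_0)+v_z\gamma+o_P(\tau_n). \tag{A.6}$$

For real $m$ and $S>0$, the conditional mean of $\rho(Y-m,S)$ given $X=x$ is

$$v_0-S+(m-m_0)^2\quad(s=1),\qquad 1-2F(m+S|x)+2F(m-S|x)\quad(s=2).$$

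Using (D4) in the second case, we get

$$E[\rho(Y-m,S)\mid X]=c_v(S-v_0)+c_m(m-m_0)+O\big(|S-v_0|^2+|m-m_0|^2\big), \tag{A.7}$$

where $c_v$ and $c_m$ are bounded. At $(m,S)=(\hat m,\hat v_{\beta_n})$ the remainder is $o_P(\tau_n)$, by (A.6) and (B1). Multiply by $\hat A$, insert (A.6) and integrate. As $P[\hat Ac_v\dot v^T]=\Lambda+o_P(1)$, this gives

$$P\psi_{\hat\theta}=\Lambda(\beta_n-\beta_0)+P[\hat Ac_vv_z\gamma]+P[\hat Ac_m(\hat m-m_0)]+o_P(\tau_n). \tag{A.8}$$

*Step 4: the kernel terms.* By (A3), $P[\hat Ac_vv_z\gamma]=P_n\chi_{\hat A}+o_P(n^{-1/2})$, where for a fixed function $A$

$$\chi_A(x,y)=\eta(x,y)\,E\Big[(Ac_vv_z)(X)\,\frac1{a_n}K_1\Big(\frac{U_0-u(x,\beta_0)}{a_n}\Big)\Big].$$

Every $\chi_A$ has mean zero, because $E[\eta|U_0]=0$. Also $\|\chi_A-\chi_{A'}\|\le C|\eta|\,\|A-A'\|_\infty$, because $f_{U_0}$ is bounded. Lemma A.1, applied on the same class $\Theta$, gives $P_n\chi_{\hat A}=P_n\chi_{A_0}+o_P(n^{-1/2})$.

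The function $p(t)=E[A_0c_vv_z|U_0=t]\,f_{U_0}(t)$ is bounded, and

$$\chi_{A_0}=\eta\int p(U_0+a_nt)K_1(t)\,dt.$$

By Lebesgue's differentiation theorem and dominated convergence, $\chi_{A_0}\to\eta\,p(U_0)$ in $L^2(P)$. Both have mean zero, so Chebyshev's inequality gives

$$P[\hat Ac_vv_z\gamma]=P_n[\eta\,p(U_0)]+o_P(n^{-1/2}).$$

If $s=1$, the term involving $c_m$ in (A.8) vanishes. If $s=2$, insert (B3) into it. The argument just given applies to each kernel sum, with $(X_j,\zeta_{1j},c_m,K_2,b_n)$ in place of $(U_0,\eta,c_vv_z,K_1,a_n)$. The remaining term is $P[\hat Ac_m]\,P_n\zeta_2=P[A_0c_m]\,P_n\zeta_2+o_P(n^{-1/2})$.

These contributions add up to $P_n\xi+o_P(n^{-1/2})$. With $Z_n=P_n(h_0+\xi)$, equations (A.5) and (A.8) become

$$H_n(\beta_n,\hat w)=Z_n+\Lambda(\beta_n-\beta_0)+o_P(\tau_n). \tag{A.9}$$

*Step 5: conclusion.* The variable $h_0+\xi$ is centred and square integrable, so $n^{1/2}Z_n\xrightarrow{d}N(0,V)$. The point $\tilde\beta=\beta_0-\Lambda^{-1}Z_n$ therefore lies in $B$ with probability tending to one, and (A.9) gives $H_n(\tilde\beta,\hat w)=o_P(n^{-1/2})$. By the definition of $\hat\beta$, also $H_n(\hat\beta,\hat w)=o_P(n^{-1/2})$. Now (A.9) at $\beta_n=\hat\beta$ reads

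$$\Lambda(\hat\beta-\tilde\beta)=o_P\big(n^{-1/2}+\|\hat\beta-\tilde\beta\|\big).$$

Since $\Lambda$ is invertible, $\hat\beta-\tilde\beta=o_P(n^{-1/2})$, which proves (3.2). ∎
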